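\documentclass{article}

\usepackage{microtype}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[compress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Performance Bound for Sparsified Private Gradient Descent Needs No Compressed Sensing Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Farokhi's performance bound for differentially-private convex learning with sparsified gradients. The original argument combines the recovery theorem for CoSaMP with a recursion over suffix averages. We need neither. If at most seven eighths of the gradient entries are kept, every feasible point satisfies the bound. If more are kept, CoSaMP is ordinary least squares followed by thresholding, and a chi-square moment controls its error. One telescoping potential then finishes the proof. We obtain the stated constants with the stated learning rate, and drop the assumption that the errors are independent across iterations. We also show that, when nearly all entries are kept, the theorem implicitly requires a lower bound on the number of measurements and is false without one.
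\end{abstract}

\section{Introduction}
Machine learning models are commonly made differentially private by perturbing the gradients used to train them~\cite{abadi,bassily}. The resulting loss of accuracy grows with the number $n_\theta$ of model parameters, which suggests compressing each gradient before perturbing it. Farokhi~\cite{farokhi} analyzed a method of this kind. It keeps the $\kappa$ largest entries of the gradient, takes $p$ Gaussian measurements of them, adds Laplace noise, and decodes with the CoSaMP algorithm~\cite{cosamp}. The main result of that paper is as follows.

\begin{theorem}[Informal]
For a convex cost $f$ with bounded gradients on a bounded convex set, the model $\theta[T]$ trained with horizon $T$ and per-iteration privacy parameter $\epsilon$ satisfies
\begin{align*}
\mathbb{E}\{f(\theta[T])\}-\min f
=\mathcal{O}\bigg((2+\log T)\bigg(\sqrt{\frac{\kappa}{T}}+\sqrt{n_\theta-\kappa}+\frac{\kappa^2\log(n_\theta/\kappa)}{\epsilon}\bigg)\bigg).
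\end{align*}
\end{theorem}

The deepest ingredient of the proof in~\cite{farokhi} is the recovery theorem for CoSaMP, which is applicable because Gaussian matrices are likely to be restricted isometries. Our main observation is that this theory can be removed altogether, because two elementary regimes cover every $\kappa$.
\begin{itemize}
\item For $\kappa\leq 7n_\theta/8$, the term containing $\sqrt{n_\theta-\kappa}$ is at least as large as the whole range of $f$, so the output of the decoder is irrelevant.
\item For $\kappa\geq n_\theta/2$, the $2\kappa$ indices that CoSaMP selects are all the indices. It does not search for a support, and it solves the same least-squares problem in every round.
\end{itemize}
What is left is a last-iterate bound for gradient descent with errors. We prove it along each sample path, by adding two inequalities and evaluating one sum. The complete argument consists of the proofs of Proposition~\ref{prop:error} and Theorem~\ref{tho:main}, and it uses only textbook facts. Section~\ref{sec:counter} explains the scope of the statement and is not part of the proof.

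\section{Related Work}
Adding noise to compressed measurements in order to protect privacy was proposed in~\cite{li}. The idea was applied to federated learning in~\cite{kerkouche} and to problems with sparse gradients in~\cite{ghazi}. Greedy sparsification without privacy was studied in~\cite{khirirat}. We know of no proof of the theorem above other than the one in~\cite{farokhi}.

That proof invokes the CoSaMP guarantee~\cite[Theorem~2.2]{cosamp}, whose derivation occupies most of~\cite{cosamp}. The guarantee assumes a restricted isometry condition that a Gaussian matrix violates with positive probability. A bound in expectation obtained this way must therefore also control the decoder on the exceptional event, a step that is absent from~\cite{farokhi}. No such event arises here. The two facts that we use instead are known, and we include their short proofs. One is that thresholding at most doubles the distance to a sparse vector, which is the pruning argument of~\cite{cosamp}. The other is the second moment of a Gaussian pseudoinverse~\cite{halko}, which we compute from distances between columns as in~\cite{taovu}.

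The optimization part of~\cite{farokhi} follows Shamir and Zhang~\cite{shamir}. It bounds the regret on every suffix of the run, solves a recursion for the suffix averages, and separately bounds the full average. The logarithm in such last-iterate bounds is unavoidable in general~\cite{harvey}. Zamani and Glineur~\cite{zamani} introduced a more direct method, in which a reference point moves from the minimizer towards the iterates and weights are chosen to cancel the intermediate costs. Liu and Zhou~\cite{liu} extended it to stochastic gradients. For smooth costs and unbiased noise, Grimmer and Shen~\cite{grimmer} interpreted an induction of this type through a Moreau envelope with a shrinking parameter. Condat and Richt\'arik~\cite{condat} made that envelope the potential for composite problems; envelopes with a fixed parameter were used earlier in~\cite{davis}.

We borrow the moving reference point and the form of the potential from these works, and make two changes that shorten the calculation. First, we use the diameter of the feasible set to separate out the gradient error before expanding any square. The inner products then cancel exactly, with no smoothness, unbiasedness, or second-moment bound on the noisy gradient. Second, our parameter decreases linearly instead of following the remaining sum of learning rates, so a single harmonic sum accounts for all the errors. Inserting any of these newer analyses into~\cite{farokhi} would still leave its dependence on compressed sensing theory.

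\section{Differentially-Private Machine Learning}
We use the setting of~\cite{farokhi}. Norms are Euclidean and logarithms are natural. A dataset $\mathcal{D}$ of $n$ records, a model $\mathfrak{M}$, a loss $\ell$, and a regularizer $\lambda$ determine the cost
\begin{align*}
f(\theta):=\lambda(\theta)+\frac{1}{n}\sum_{(x,y)\in\mathcal{D}}\ell(\mathfrak{M}(x;\theta),y).
\end{align*}
Let $\theta^*$ minimize $f$ over a closed convex set $\Theta\subseteq\mathbb{R}^{n_\theta}$, and let $\Pi_\Theta$ be the projection onto $\Theta$.

\begin{assumption}\label{assum:gradient}
There is $\Xi>0$ such that every partial derivative of $f$ has magnitude at most $\Xi$ on $\Theta$.
\end{assumption}

In~\cite{farokhi}, this bound is stated for $\ell$ and then applied to $f$. The former implies the latter when $\lambda=0$. In general, $\Xi$ has to cover the regularizer too, since otherwise $\ell=0$, $T=1$, and $\Xi\to0$ would contradict the theorem.

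Fix an integer $1\leq\kappa<n_\theta$. Let $Q(v)$ keep the $\kappa$ entries of $v$ of largest magnitude and set the others to zero, with ties broken by index. Thus $Q(v)$ is a nearest $\kappa$-sparse vector to $v$. The number of measurements is an integer $p$ with
\begin{align*}
3\leq p\leq A\kappa\log(n_\theta/\kappa),
\end{align*}
where $A$ names the constant in the prescription $p=\mathcal{O}(\kappa\log(n_\theta/\kappa))$ of~\cite{farokhi}. This prescription is what excludes $\kappa=n_\theta$. Algorithm~\ref{alg:mechanism} gives the mechanism $\mathcal{M}$, and its loop is CoSaMP. Only accuracy is at issue in this paper, so $\epsilon$ enters solely through the scale of the noise.

\begin{algorithm}[t]
\caption{\label{alg:mechanism} The mechanism $\mathcal{M}$ of~\cite{farokhi}, with CoSaMP written out.}
\begin{algorithmic}[1]
\REQUIRE $\epsilon>0$ and a $\kappa$-sparse vector $v$
\STATE Draw $\Psi\in\mathbb{R}^{p\times n_\theta}$ with i.i.d.\ $\mathcal{N}(0,1/p)$ entries
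\STATE Independently, draw $e\in\mathbb{R}^p$ with i.i.d.\ centered Laplace entries of scale $\sqrt{p}/\epsilon$
\STATE $y\leftarrow\Psi v/(2\Xi\kappa)+e$ and $a\leftarrow0$
\FOR{$6(\kappa+1)$ rounds}
\STATE $\mathcal{T}\leftarrow$ the support of $a$ together with the indices of the $2\kappa$ entries of $\Psi^\top(y-\Psi a)$ of largest magnitude (all indices if $2\kappa\geq n_\theta$)
\STATE $a\leftarrow Q(b)$, where $b$ is $\Psi_{\mathcal{T}}^\dag y$ on $\mathcal{T}$ and zero elsewhere; here $\Psi_{\mathcal{T}}^\dag$ is the pseudoinverse of the submatrix of columns indexed by $\mathcal{T}$
\ENDFOR
\STATE Return $\mathcal{M}(v)=2\Xi\kappa a$
\end{algorithmic}
\end{algorithm}

The constant $C$ in the main theorem of~\cite{farokhi} is the constant in the following mean-square bound.

\begin{definition}
A constant $C>0$ is \emph{admissible} if, for every $\epsilon>0$ and every $\kappa$-sparse $v\in[-\Xi,\Xi]^{n_\theta}$,
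\begin{align}\label{eqn:W}
\mathbb{E}\{\|\mathcal{M}(v)-v\|^2\}\leq W^2,
\qquad\text{where}\quad W:=\frac{\sqrt{C}\,\Xi\kappa^2\log(n_\theta/\kappa)}{\epsilon}.
\end{align}
\end{definition}

We need such a constant only for large $\kappa$, and there we can compute one directly. The condition on $p$ below loses nothing, since no admissible constant exists without it (Proposition~\ref{prop:none}).

\begin{proposition}\label{prop:error}
If $\kappa\geq n_\theta/2$ and $p\geq n_\theta+2$, then every $C\geq 32A^2n_\theta/(p-n_\theta-1)$ is admissible.
\end{proposition}

\begin{proof}
In every round, $\mathcal{T}$ contains all indices, so $a=Q(\Psi^\dag y)$. Almost surely $\Psi^\dag\Psi=I$, and hence
\begin{align*}
\mathcal{M}(v)=Q(v+\xi),\qquad \xi:=2\Xi\kappa\Psi^\dag e.
\end{align*}
Since $v$ is $\kappa$-sparse, $Q(v+\xi)$ is at least as close to $v+\xi$ as $v$ is. Therefore $\|\mathcal{M}(v)-v\|\leq2\|\xi\|$.

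Row $i$ of $\Psi^\dag$ lies in the column space of $\Psi$, has inner product one with column $i$, and is orthogonal to the other columns. Its length is thus $1/d_i$, where $d_i$ is the distance from column $i$ to the span of the others. Given those other columns, $pd_i^2$ is chi-square with $p-n_\theta+1$ degrees of freedom, so its reciprocal has mean $1/(p-n_\theta-1)$. The entries of $e$ have variance $2p/\epsilon^2$, which gives
\begin{align*}
\mathbb{E}\{\|\mathcal{M}(v)-v\|^2\}
\leq4(2\Xi\kappa)^2\,\frac{2p}{\epsilon^2}\sum_{i=1}^{n_\theta}\mathbb{E}\{d_i^{-2}\}
=\frac{32n_\theta}{p-n_\theta-1}\,\frac{\Xi^2\kappa^2p^2}{\epsilon^2}.
\end{align*}
Now use $p\leq A\kappa\log(n_\theta/\kappa)$.
\end{proof}

Training starts at $\theta[1]\in\Theta$ and, for $k=1,\dots,T-1$, sets
\begin{align}\label{eqn:update}
g[k]=\nabla f(\theta[k]),\quad
\tilde g[k]=\mathcal{M}(Q(g[k])),\quad
\theta[k+1]=\Pi_\Theta(\theta[k]-\rho_k\tilde g[k]),
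\end{align}
with fresh $\Psi$ and $e$ in each call to $\mathcal{M}$. The projection is omitted from the pseudocode of~\cite{farokhi}, but it is part of the iteration analyzed in the proof there.

\setcounter{theorem}{0}
\begin{theorem}\label{tho:main}
Let $f$ be convex and continuously differentiable, let Assumption~\ref{assum:gradient} hold, and let $\Theta$ have diameter at most $D>0$. Let $C>0$ be arbitrary if $\kappa\leq7n_\theta/8$, and any admissible constant otherwise. With $W$ as in~\eqref{eqn:W}, put $G:=\sqrt{\kappa\Xi^2+W^2}$ and $\rho_k=c/\sqrt{k}$, where\footnote{The lower endpoint is the value given with the statement in~\cite{farokhi}, and the upper endpoint is the value chosen in its proof.} $D/(2G)\leq c\leq D/(\sqrt2G)$. Then, for every $T\geq1$, the iterates~\eqref{eqn:update} satisfy
\begin{align}
\mathbb{E}\{f(\theta[T])\}-f(\theta^*)
\leq D\Xi(2+\log T)\Bigg(&\frac{\sqrt2}{\sqrt T}\sqrt{\kappa\left(1+\frac{C\kappa^3\log^2(n_\theta/\kappa)}{\epsilon^2}\right)}\nonumber\\
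&+\sqrt{2(n_\theta-\kappa)}+\frac{\sqrt C\kappa^2\log(n_\theta/\kappa)}{\epsilon}\Bigg).\label{eqn:main}
\end{align}
\end{theorem}

\begin{proof}
On $\Theta$, the gradient has norm at most $L:=\Xi\sqrt{n_\theta}$. If $\kappa\leq7n_\theta/8$, then every $\theta\in\Theta$ satisfies
\begin{align*}
f(\theta)-f(\theta^*)\leq DL\leq2D\Xi\sqrt{2(n_\theta-\kappa)},
\end{align*}
which proves~\eqref{eqn:main}. Assume from now on that $\kappa>7n_\theta/8$, so that $L^2\leq2G^2$.

\emph{The error.} Let $\delta_k:=\|\tilde g[k]-g[k]\|$. Sparsification deletes $n_\theta-\kappa$ entries of magnitude at most $\Xi$. Applying~\eqref{eqn:W} conditionally on $\theta[k]$, we obtain
\begin{align*}
\mathbb{E}\{\delta_k\}\leq B:=\Xi\sqrt{n_\theta-\kappa}+W.
\end{align*}
For $z\in\Theta$, put $r=\|\theta[k+1]-z\|$ and $s=\|\theta[k]-z-\rho_kg[k]\|$. Then $r\leq D$, and $r-s\leq\rho_k\delta_k$ because projection is nonexpansive. Since $r^2-s^2\leq2r(r-s)$,
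\begin{align}\label{eqn:step}
\|\theta[k+1]-z\|^2\leq\|\theta[k]-z-\rho_kg[k]\|^2+2D\rho_k\delta_k.
\end{align}

\emph{The potential.} Let $\tau_k:=2\rho_T(T+1-k)$ and
\begin{align*}
V_k:=f(z_k)+\frac{\|\theta[k]-z_k\|^2}{2\tau_k},
\end{align*}
where $z_1:=\theta^*$ and, for $k<T$,
\begin{align*}
z_{k+1}:=z_k+\rho_ku_k,\qquad u_k:=\frac{\theta[k]-z_k}{\tau_{k+1}+\rho_k}.
\end{align*}
The point $z_{k+1}$ lies on the segment from $z_k$ to $\theta[k]$, hence in $\Theta$, and $\theta[k]-z_{k+1}=\tau_{k+1}u_k$. Convexity and~\eqref{eqn:step} give, respectively,
\begin{align*}
f(z_{k+1})-f(z_k)&\leq\frac{\rho_k}{\tau_{k+1}+\rho_k}\big(f(\theta[k])-f(z_k)\big)\leq\rho_k\langle g[k],u_k\rangle,\\
\frac{\|\theta[k+1]-z_{k+1}\|^2}{2\tau_{k+1}}&\leq\frac{\tau_{k+1}}{2}\|u_k\|^2-\rho_k\langle g[k],u_k\rangle+\frac{\rho_k^2L^2+2D\rho_k\delta_k}{2\tau_{k+1}}.
\end{align*}
As $\tau_k\leq\tau_{k+1}+2\rho_k$, we have $\tau_k\tau_{k+1}\leq(\tau_{k+1}+\rho_k)^2$, and so $\tau_{k+1}\|u_k\|^2\leq\|\theta[k]-z_k\|^2/\tau_k$. Adding the two lines therefore yields
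\begin{align}\label{eqn:potential}
V_{k+1}-V_k\leq\frac{\rho_k^2L^2+2D\rho_k\delta_k}{4\rho_T(T-k)}
\leq\frac{T}{2k(T-k)}\left(\frac{\rho_TL^2}{2}+D\delta_k\right),
\end{align}
where we used $\rho_k^2=\rho_T^2T/k$ and $\rho_k\leq\rho_TT/k$.

\emph{The sum.} The coefficients $\frac{T}{2k(T-k)}=\frac12\big(\frac1k+\frac1{T-k}\big)$, for $1\leq k<T$, add up to at most $1+\log T$. At the two ends of the run,
\begin{align*}
V_1\leq f(\theta^*)+\frac{D^2}{4c\sqrt T},\qquad
f(\theta[T])\leq f(z_T)+L\|\theta[T]-z_T\|\leq V_T+\rho_TL^2,
\end{align*}
the last step being $Lt\leq t^2/(4\rho_T)+\rho_TL^2$. Summing~\eqref{eqn:potential} and taking expectations, we get
\begin{align}\label{eqn:general}
\mathbb{E}\{f(\theta[T])\}-f(\theta^*)\leq\frac{D^2}{4c\sqrt T}+\frac{cL^2(3+\log T)}{2\sqrt T}+DB(1+\log T).
\end{align}
Finally, $D^2/(4c)\leq DG/2$ and $cL^2\leq\sqrt2DG$. The right-hand side of~\eqref{eqn:general} is thus at most $D(2+\log T)(\sqrt2G/\sqrt T+B)$, which implies~\eqref{eqn:main}.
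\end{proof}

For a concrete constant, suppose that $p\geq2\kappa$, the customary minimum in compressed sensing. Then~\eqref{eqn:main} holds for every $\kappa<n_\theta$ with $C=64A^2$. Indeed, $7n_\theta/8<\kappa<n_\theta$ forces $n_\theta\geq9$, so $p-n_\theta-1>3n_\theta/4-1\geq n_\theta/2$ and Proposition~\ref{prop:error} applies.

The proof does not require the errors at different iterations to be independent, which is Assumption~2 of~\cite{farokhi}. It also shows how the bound should be read. For $\kappa\leq7n_\theta/8$, an untrained model satisfies~\eqref{eqn:main} as well. The inequality therefore cannot by itself show that aggressive sparsification helps, although it does not rule this out.

\section{Counterexamples}\label{sec:counter}
The only lower bound on $p$ written in~\cite{farokhi} is $p\geq3$. For $\kappa\leq7n_\theta/8$, we needed nothing more. For larger $\kappa$, the constant $C$ to which the theorem refers exists only in the range covered by Proposition~\ref{prop:error}.

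\begin{proposition}\label{prop:none}
If $\kappa\geq n_\theta/2$ and $p\leq n_\theta+1$, then no constant is admissible.
\end{proposition}

\begin{proof}
With $\xi$ as before, $\mathcal{M}(v)=Q(Pv+\xi)$, where $P=\Psi^\dag\Psi$ projects onto the row space of $\Psi$. If $p<n_\theta$ and $v\neq0$, then $\|Pv\|<\|v\|$ almost surely. Write $e=e_0/\epsilon$, where the law of $e_0$ does not depend on $\epsilon$, so that $\xi\to0$ as $\epsilon\to\infty$. Since $\|\mathcal{M}(v)-v\|\geq\|v\|-\|Pv\|-\|\xi\|$, Fatou's lemma shows that the mean-square error does not tend to zero, whereas $W$ does.

If $p\in\{n_\theta,n_\theta+1\}$, take $v=0$. Then $\|\mathcal{M}(0)\|^2\geq\|\xi\|^2/2$. By the calculation in Proposition~\ref{prop:error}, this has infinite mean, because so does the reciprocal of a chi-square variable with one or two degrees of freedom.
\end{proof}

Nor can one cover every $p\geq3$ by choosing $C$ or the learning rate differently. For $\kappa=n_\theta-1$, we have $1/2\leq\kappa\log(n_\theta/\kappa)\leq1$, so taking $A$ to be an absolute constant amounts to keeping $p$ bounded. In that case, the conclusion itself fails.

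\begin{proposition}
Fix $p\geq3$ and $T=10^4$. For all large $n_\theta$ and $\kappa=n_\theta-1$, there is a linear cost on the unit ball such that, for every $C>0$ and all sufficiently large $\epsilon$, inequality~\eqref{eqn:main} fails for every $c>0$.
\end{proposition}

\begin{proof}
Take $f(\theta)=\sum_i\theta_i$ and $\theta[1]=0$, with $D=2$ and $\Xi=1$. Then $f(\theta^*)=-\sqrt{n_\theta}$. Each $\tilde g[k]$ is a vector in the row space of a sampling matrix with one entry set to zero, and projection onto the ball is a rescaling. Hence $\theta[T]=\sum_j\beta_jq_j$ for at most $m:=(p+1)T$ distinct unit vectors $q_j$, each of which is a normalized row or a coordinate vector.

Consider the family consisting of all normalized rows, all coordinate vectors, and $(1,\dots,1)/\sqrt{n_\theta}$. Let $\eta$ be the largest absolute inner product between two of its members. It does not depend on $c$ or $\epsilon$. There are $\mathcal{O}(n_\theta)$ pairs involving a row, and each of their inner products has fourth moment $3/(n_\theta(n_\theta+2))$. The other inner products are $0$ or $1/\sqrt{n_\theta}$. Thus $\mathbb{E}\{\eta^4\}=\mathcal{O}(1/n_\theta)$, and for large $n_\theta$ the event $m\eta\leq1/2$ has probability at least $3/4$.

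On this event, the Gram matrix of the $q_j$ has no eigenvalue below $1/2$. It follows that $\|\beta\|\leq\sqrt2$ and $|f(\theta[T])|\leq\sqrt{2m}\,\eta\sqrt{n_\theta}\leq\sqrt{n_\theta}/4$. Off the event, $|f(\theta[T])|\leq\sqrt{n_\theta}$. The left-hand side of~\eqref{eqn:main} is therefore at least $\sqrt{n_\theta}/2$. As $\epsilon\to\infty$, the right-hand side tends to
\begin{align*}
2(2+\log T)\big(\sqrt{2\kappa/T}+\sqrt2\big)\leq0.32\sqrt{n_\theta}+32,
\end{align*}
which is smaller for large $n_\theta$.
\end{proof}

The gradient in this example is constant, so the independence assumption of~\cite{farokhi} holds as well.

\section{Conclusions}
The performance bound of~\cite{farokhi} follows from a diameter estimate, a least-squares calculation, and one telescoping inequality. This proves it whenever its constant $C$ exists, and for every $C$ when $\kappa\leq7n_\theta/8$. A guarantee that is informative for small $\kappa$ would need a smaller sparsification term, for example under an assumption that the gradients are nearly sparse. Compressed sensing theory may well be needed for such a result.

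\end{document}
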